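# An Efficient Approximation Scheme for Geodemographic Influence Maximization with Few Check-ins, under Gravity and Minor-Free Road Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does the geography of a city make it easier to decide where ads should go? In *geodemographic influence maximization* (GIM), people make at most $K$ Markovian moves between points of interest (POIs), and an advertiser buys POIs within a budget so as to meet as many people as possible. The problem is APX-hard already for $K=1$. Planar-graph techniques do not apply directly, since the POI network of a planar city can be a complete graph.

We show that, for every fixed $K$, GIM has a randomized $(1-\varepsilon)$-approximation running in time $c\cdot n^{O(K)}$, with $c$ independent of $n$, under either of two standard mobility models. In the first, people travel between POIs by a given memoryless walk, of any length, on a road graph that excludes a fixed minor. In the second, they pick destinations by a gravity law with at most polynomial decay in Euclidean or minor-free road distance.

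The scheme follows from a general theorem. Take any bounded Boolean constraints on $K+1$ consecutive terminals visited by a Markov chain on a minor-free graph, weighted by their probabilities. Then an assignment within additive error $\varepsilon$ of the optimum can be found in the same time. Planar binary constraints and dense constraints are both special cases. GIM becomes APX-hard again if roads may have overpasses, or if travelers remember the road they arrived on.

## 1 INTRODUCTION

Outdoor advertisers rarely see whole trajectories. Zhang et al. [24] therefore introduced GIM, which needs only a population distribution and the probabilities of moves between POIs. They gave a greedy algorithm with ratio $\frac12(1-\frac1e)$. They also pointed to two features of urban data. Trips contain few check-ins ($K=5$ in their experiments), and the network is geographic, so it can be divided into regions. They used these features to save time. We ask whether the same features remove the constant-factor loss in quality.

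The difficulty is that a POI network records where people go next, and not the roads they take. It inherits no sparsity from the map. For example, place POIs on a grid and let the probability of a move decay as the inverse square of its length. The network is complete, and its weight is spread evenly over logarithmically many distance scales. It is neither minor-free, as Baker's technique [6] requires, nor dense, as exhaustive sampling [5] requires.

In this paper, we show that it suffices for the moves to be *realizable* by a memoryless walk on some minor-free graph. We call such networks *routable*. The walk may be directed and irreversible, and it may pass arbitrarily many junctions between two check-ins. Gravity models with polynomial decay are routable through an auxiliary graph, whatever routes people really take. We prove three results.

- **GIM** (Theorem 3.5). On routable networks, for fixed $K$, GIM has a randomized efficient approximation scheme. Costs are arbitrary positive numbers, and the budget is never exceeded.
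- **All trip objectives** (Theorem 3.6). Under the same assumptions, the expectation of any bounded function of a trip's check-ins can be maximized, without a budget, to additive error $\varepsilon$. Neither monotonicity nor submodularity is needed.
- **Limits** (Theorem 3.4). In the road model, neither the excluded minor nor memorylessness can be dropped.

These are results on approximability. The constants are large, and we make no claim about practical speed or about unbounded $K$.

## 2 RELATED WORK

**Intercepting Markovian traffic.** Berman, Krass and Xu [8] locate facilities using only the fractions of customers who move between adjacent road nodes. That is the road model we use. Related problems include the interdiction of Markovian evaders [15] and random-walk domination [19]. GIM is a budgeted coverage problem, so the ratio $1-1/e$ is achievable [22]. For unit costs, pipage rounding gives $1-(1-\frac1{K+1})^{K+1}$ [2]. Bhore, Chan and Manurangsi [9] obtain constants above $1-1/e$ for several geometric set systems. Local search gives an approximation scheme for unit-cost coverage with planar exchange graphs [10]. We know of no earlier approximation scheme for GIM on the networks considered here.

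**Constraint satisfaction.** Max-CSPs have approximation schemes on planar and minor-free graphs [6, 12], on dense instances [5], and, for binary constraints, on graphs of low threshold rank [7]. Romero, Wrochna and Živný [20] unify sparse instances and dense graphs through *pliability*. Their theorem allows unbounded alphabets, but it only approximates the optimal value, and its exponent depends on $\varepsilon$. Our condition is of a different kind and our alphabet is Boolean. We construct an assignment, with an exponent independent of $\varepsilon$.

**Techniques.** We borrow several tools:

- Rounding a semidefinite relaxation by conditioning comes from [7].
- Building only the part of a relaxation that the rounding needs is an idea of Guruswami and Sinop [14].
- The clustering of Section 5.1 and its potential function are due to Abraham et al. [1].
- Lemma 5.4 is a form of the treedepth fragility studied by Dvořák and Sereni [11].
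- The distance we use in Section 5 is that of a region intersection graph, as studied by Lee [18].

The new ingredients are a martingale that makes a road walk of any length short in such a distance, and a rounding analysis whose error does not grow with the depth of conditioning.

## 3 PRELIMINARY

### 3.1 Problem Definition

A *POI network* consists of a set $V$ and a stochastic matrix $p$ on $V$. A *trip* is a sequence $U=(u_0,\dots,u_K)$ generated by $p$, where $K\ge1$. All numbers are rational, and $n$ is the length of the input.

**GIM** [24]. We are given positive costs, a budget $L$, and the number $spec(u,k)$ of spectators who start at $u$ and make $k\le K$ moves. We seek $S\subseteq V$ with $cost(S)\le L$ that maximizes
$$F(S)=\sum_{u\in V}\sum_{k=0}^K spec(u,k)\,\Pr\big[\{u_0,\dots,u_k\}\cap S\ne\emptyset \mid u_0=u\big].$$

**Trip objectives.** We are given a distribution $\sigma$ of $u_0$ and, for every $U\in V^{K+1}$, a function $\varphi_U:\{\pm1\}^{K+1}\to[-1,1]$. We seek $x\in\{\pm1\}^V$ that maximizes
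$$val(x)=\mathbb E_U\,\varphi_U(x_{u_0},\dots,x_{u_K}).$$

### 3.2 Routable Networks

**Definition 3.1 (Road model).** A *road model* is an undirected graph $R$ with $V\subseteq V(R)$, together with a Markov chain on $V(R)$. Each step follows an edge or stays put, and $V$ is reached almost surely from every vertex. A *link* from $u\in V$ is the walk from $u$ up to its first visit to $V$ at a positive time. We write $q(u,w)$ for the probability that this link ends at $w$.

**Definition 3.2 (Routable).** A class of POI networks is *routable* if for every $\gamma>0$ there are constants $h\ge4$ and $\beta\ge1$ with the following property. For each network in the class, we can sample in time $O_\gamma(n^{O(1)})$ a road model on a $K_h$-minor-free graph such that
$$\Pr[\,p(u,w)\le\beta\, q(u,w)\,]\ge1-\gamma\qquad\text{for all }u,w\in V.$$

**Proposition 3.3.** *For fixed $h$ and $B\ge1$, the following classes are routable.*

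1. *Road-routed networks: those given with a road model on a $K_h$-minor-free graph such that $p\le Bq$.*
2. *Gravity networks: those given with a metric $d$, masses $m(w)>0$, and a positive nonincreasing function $f$ with $f(s)\le Bf(2s)$, such that*
$$p(u,w)\le B\,\frac{m(w)f(d(u,w))}{\sum_{v\ne u}m(v)f(d(u,v))}\qquad\text{for all } w\neq u.$$
*Here $d$ is the Euclidean distance in the plane, or the shortest-path distance in a given edge-weighted $K_h$-minor-free graph.*

Part 1 is immediate. We prove Part 2 in Appendix A.1. The factor $B$ lets measured probabilities deviate from the model.

### 3.3 Results

**Theorem 3.4.** *GIM is APX-hard for $K=1$ and unit costs in each of the following cases.*

1. *$p=q$ for a road model whose graph is drawn with at most one crossing per edge.*
2. *$p$ is generated by a walk on a planar road graph whose next step may depend on the previous edge.*

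*Proof.* Minimum vertex cover is APX-hard on cubic graphs [4]. Orient a cubic graph $(V,E)$ arbitrarily. Let $spec(u,1)$ be the outdegree of $u$, and let $p(u,\cdot)$ be uniform on the out-neighbors of $u$, with sinks staying put. Then $F(S)$ counts the edges covered by $S$.

Let $k^*$ be the size of a minimum cover, so that $|E|\le3k^*$. A $(1-\varepsilon)$-approximate solution for budget $k^*$ extends to a cover of size at most $(1+3\varepsilon)k^*$. We can try all budgets.

Now draw the graph with polynomially many crossings, each involving two edges. For Case 1, subdivide the edges between crossings and let walkers follow the orientation. For Case 2, turn each crossing into a junction at which walkers go straight. Neither change alters $p$. □

In the next two theorems, $c$ depends only on the class, $K$ and $\varepsilon$.

**Theorem 3.5.** *For every routable class, $K\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm running in time $c\cdot n^{O(K)}$ returns a set $S$ with $cost(S)\le L$ that satisfies $F(S)\ge(1-\varepsilon)\,\mathrm{OPT}$ with probability at least $1/2$.*

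Since $F$ can be evaluated exactly, repetition amplifies the success probability.

**Theorem 3.6.** *For every routable class, $K\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm running in time $c\cdot n^{O(K)}$ returns, for any trip objective, an assignment $x$ with $\mathbb E\,val(x)\ge\max val-\varepsilon$.*

If $K=1$ and every road vertex is a POI, Theorem 3.6 covers weighted Boolean Max-2-CSP on minor-free graphs. If $R$ is a star whose leaves are the POIs, it covers dense Boolean Max-CSP of arity $K+1$.

## 4 OVERVIEW

We solve a semidefinite relaxation and round it along a tree of nested regions. Each region samples values for a few POIs, its *label*, and its subregions then proceed independently. The danger is that a link joins POIs in different subregions, so that their correlation is lost. Three components control this loss.

First, we attach to each road vertex $z$ a matrix that describes the relaxation on the next check-ins of a walker at $z$. A constant number of sampled trips approximates this matrix. Once these samples belong to a label, the past and the future of walkers passing through $z$ are nearly uncorrelated. The same samples serve every vertex whose matrix is close to that of $z$.

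Second, the matrix is a bounded martingale along a link. A typical link therefore consists of boundedly many connected pieces, on each of which the matrix is nearly constant. This holds however long the link is.

Third, a minor-free graph has a random hierarchy in which any walk with boundedly many pieces is likely to pass near a *center* of a region containing both of its ends. Each vertex lies under boundedly many centers, so we can afford to put their samples into the labels.

Section 5 builds the hierarchy. Section 6 builds the labels and analyzes the rounding. Section 7 assembles the algorithm and handles the budget.

## 5 A HIERARCHY OF REGIONS

Let $R$ be a $K_h$-minor-free graph. Let $\mathcal B$ be a given family of vertex sets such that every vertex and every edge lies inside some member. A *hop* is a walk contained in one member of $\mathcal B$, so a subwalk of a hop is a hop. For $D\subseteq V(R)$, let $d_D(u,w)$ be the least number of hops that concatenate to a walk from $u$ to $w$ inside $D$, with $d_D(u,u)=0$. These distances are computable in polynomial time.

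**Theorem 5.1.** *For all $h$, $N$ and $\gamma\in(0,1)$ there is a number $D_0$ with the following property. Given $R$ and $\mathcal B$, we can sample in polynomial time a rooted tree whose leaves are the vertices of $R$, together with a set of vertices, called centers, at each inner node, such that:*

1. *every root-to-leaf path carries at most $D_0$ centers;*
2. *for every fixed walk from $u$ to $w$ made of at most $N$ hops, with probability at least $1-\gamma$, some center of a common ancestor of $u$ and $w$ is within $2h+2$ hops of the walk.*

It is essential that the radius $2h+2$ does not depend on $N$.

### 5.1 Clusters

We run the process of [1] with hop distances. While unclustered vertices remain, take a component $D$ of the graph that they induce, and create a cluster as follows.

1. Pick a root $o\in D$. For each existing cluster adjacent to $D$, choose a walk in $D$ with the fewest hops from $o$ to a neighbor of that cluster. These walks, together with $o$, form the *skeleton*. The root and the endpoints of the hops are its *joints*.
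2. Draw $b\in\{0,\dots,2h\}$ with probability proportional to $2^{-b}$.
3. Let the new cluster $C$ consist of the vertices within $d_D$-distance $b$ of the skeleton. Put $dom(C)=D$ and $o_C=o$.

Clusters are connected, and $C$ is adjacent to every earlier cluster adjacent to $D$. By induction, the clusters adjacent to any component are pairwise adjacent. Together with the component they form a clique minor, so there are at most $h-2$ of them.

Let $Q$ be the adjacency graph of the clusters, ordered by time of creation. We use three facts.

- **(a)** The earlier neighbors of $C$ in $Q$ form a clique of size at most $h-2$, and their domains contain $dom(C)$.
- **(b)** If $C$ is the earliest cluster that meets a connected set, then that set lies in $dom(C)$.
- **(c)** At each $d_{dom(C)}$-distance from $o_C$ there are at most $h$ joints of $C$. Every vertex of $C$ is within distance $2h+1$ of a joint.

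For a vertex $z$, let $Th(z)$ be the set of clusters $C$ with $z\in dom(C)$ and $d_{dom(C)}(z,C)\le1$. Its latest member is the cluster containing $z$.

**Lemma 5.2.** $\mathbb E\,|Th(z)|\le2^{4h+1}$.

*Proof.* Consider the steps in which $z\in D$. For the $i$-th cluster adjacent to $D$, let $a_i$ be the $d_D$-distance from $z$ to its neighbors in $D$. Put $\Phi=\sum_i2^{-a_i}$, and put $\Phi=2^{2h}$ once $z$ is clustered. Let $g$ be the distance from $z$ to the new skeleton. We claim that $\Phi$ grows by at least
$$2^{b-g}-\sum_{i:\ a_i\ge g-b}2^{-a_i}.$$

If $b\ge g$, then $z$ is clustered and the claim is clear. Otherwise, follow a shortest walk from $z$ to the skeleton and stop just before it enters the new cluster. This takes at most $g-b$ hops, so the new cluster contributes at least $2^{b-g}$. Every vertex of the new cluster is at distance at least $g-b$ from $z$. Hence each walk that witnesses a value $a_i<g-b$ survives. The claim follows.

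Let $Z=\sum_{b=0}^{2h}2^{-b}<2$. The expected growth is at least
$$\frac1Z\Big((2h+1)2^{-g}-\sum_i\sum_{b\ge g-a_i}2^{-b-a_i}\Big)\ge\frac{2^{-g}}Z\big(2h+1-2(h-2)\big)\ge2^{-g}.$$
Since $\Phi$ goes from $0$ to $2^{2h}$, the sum of $2^{-g}$ over all these steps has expectation at most $2^{2h}$. Every member of $Th(z)$ has $g\le2h+1$. □

**Lemma 5.3.** *Let a walk consist of hops with endpoints $z_0,\dots,z_N$, and let $\Theta=\bigcup_iTh(z_i)$. Then $\Theta$ is connected in $Q$, and the walk lies in the domain of the earliest member of $\Theta$.*

*Proof.* Let $C\in Th(z)$ with $z\notin C$. Take a hop from $z$ to $C$ in $dom(C)$, and stop just before it enters $C$. Let $C'$ be the earliest cluster that meets this shortened hop. It is later than $C$, and by (b) the shortened hop lies in $dom(C')$. Thus $C'\in Th(z)$. Also, $C$ is adjacent to $dom(C')$, and hence to $C'$. Repeating this step leads to the cluster of $z$, so $Th(z)$ is connected.

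By (b), the earliest cluster that meets the $i$-th hop belongs to both $Th(z_{i-1})$ and $Th(z_i)$. Hence $\Theta$ is connected.

In particular, the earliest cluster that meets the walk belongs to $\Theta$. So the whole walk is unclustered just before the earliest member $C^*$ of $\Theta$ is created. The walk contains a vertex of $dom(C^*)$, and therefore lies in $dom(C^*)$. □

### 5.2 Bounding the Depth

**Lemma 5.4.** *Suppose that in an ordered graph the earlier neighbors of every vertex form a clique of size at most $k$. For every integer $a\ge2$, we can delete a random set, containing each vertex with probability at most $k/a$, so that every remaining increasing path has at most $a^k$ vertices.*

*Proof.* In any connected induced subgraph, a shortest path from the earliest vertex is increasing. Otherwise, some inner vertex would be later than both of its neighbors on the path, and those neighbors would be adjacent.

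We use induction on $k$, the case $k=0$ being trivial. Layer each component by distance from its earliest vertex. Every other vertex $v$ has an earlier neighbor $v'$ in the previous layer. All remaining earlier neighbors of $v$ are adjacent to $v'$. Hence the layer number never decreases along an increasing path, and each layer satisfies the hypothesis with $k-1$.

Delete the layers in a uniformly random residue class modulo $a$, and apply induction inside every layer. A vertex is deleted with probability at most $1/a+(k-1)/a$. A remaining increasing path meets fewer than $a$ layers, each in at most $a^{k-1}$ vertices. □

### 5.3 Proof of Theorem 5.1

Put $a=\lceil2^{4h+2}h(N+1)/\gamma\rceil$ and $W=\lceil2a^hN/\gamma\rceil$. Apply Lemma 5.4 to $Q$ with $k=h$.

**The forest.** Let the parent of a surviving cluster be its latest surviving earlier neighbor, if there is one. Each cluster then has at most $a^h$ ancestors, counting itself. By (a) and induction, every surviving earlier neighbor of a cluster is one of its ancestors. Shortest paths from an earliest vertex are increasing. So the earliest member of a connected set of surviving clusters is an ancestor of all members.

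**The tree.** For each cluster $C$, draw a uniform shift $s_C\in\{0,\dots,W-1\}$. For $v\in dom(C)$, put
$$ring_C(v)=\big\lfloor(d_{dom(C)}(o_C,v)+s_C)/W\big\rfloor.$$
The *address* of $v$ lists the pairs $(C,ring_C(v))$ over the ancestors $C$ of its cluster, from the top down. It is well defined by (a). If the cluster of $v$ was deleted, the address is empty. The inner nodes of our tree are the prefixes of addresses, and $v$ is a leaf below its own address.

The centers of a node ending in $(C,j)$ are the joints of $C$ within $d_{dom(C)}$-distance $2h+2$ of a vertex in ring $j$. By (c), there are at most $h(W+4h+4)$ of them. This gives Property 1 with $D_0=a^hh(W+4h+4)$.

**Property 2.** Fix a walk, and let $\Theta$ and $C^*$ be as in Lemma 5.3. By Lemma 5.2, all of $\Theta$ survives with probability at least $1-\gamma/2$. In that case, $C^*$ is an ancestor of the clusters of both $u$ and $w$.

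The walk lies in the domain of every ancestor $C$ of $C^*$. So the distances of $z_0,\dots,z_N$ from $o_C$ differ by at most $N$. With probability at least $1-a^hN/W\ge1-\gamma/2$, these vertices share a ring for every such $C$. Then $u$ and $w$ have a common ancestor ending in $(C^*,j)$, where ring $j$ contains every $z_i$.

Finally, $C^*\in Th(z_i)$ for some $i$. By (c), some joint of $C^*$ is within $2h+2$ hops of $z_i$ in $dom(C^*)$. That joint is a center of the common ancestor. □

## 6 SCREENING

Throughout this section, $p=q$ for a road model on a $K_h$-minor-free graph $R$. A trip is thus a concatenation of $K$ links.

### 6.1 The Relaxation

Let $\mathcal J$ be the family of subsets of $V$ of size at most $K+1$. For a family $\mathcal I\supseteq\mathcal J$, let $\mathcal P(\mathcal I)$ be the set of vectors $y$, indexed by the sets $A\triangle B$ with $A,B\in\mathcal I$, such that
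$$y_\emptyset=1\qquad\text{and}\qquad(y_{A\triangle B})_{A,B\in\mathcal I}\succeq0.$$
Each assignment $x$ gives the feasible point $y_A=\chi_A(x):=\prod_{u\in A}x_u$. We define $val(y)$ by expanding $val$ in the characters $\chi_A$ and substituting $y_A$ for $\chi_A$.

For the analysis, choose unit vectors $v_A$ with $\langle v_A,v_B\rangle=y_{A\triangle B}$. Suppose that $\mathcal I$ contains all subsets of a set $\Lambda$. For a function $f=\sum_{A\subseteq\Lambda}\hat f(A)\chi_A$, put $v_f=\sum_A\hat f(A)v_A$. The numbers
$$P_\Lambda(\alpha)=2^{-|\Lambda|}\sum_{A\subseteq\Lambda}y_A\chi_A(\alpha)=\|v_{\mathbf 1_\alpha}\|^2,\qquad\alpha\in\{\pm1\}^\Lambda,$$
form a probability distribution, and $\langle v_f,v_g\rangle=\mathbb E_{P_\Lambda}[fg]$. These distributions agree on common variables. In particular, $|val(y)|\le1$.

For distributions $\mu,\nu$ on $\mathcal J$, put
$$\Sigma(\mu)=\sum_J\mu(J)\,v_Jv_J^{\top},\qquad dist_y(\mu,\nu)=\|\Sigma(\mu)-\Sigma(\nu)\|_F .$$
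We have $\|\Sigma(\mu)\|_F\le1$, and
$$dist_y(\mu,\nu)^2=\sum_{J,J'}(\mu-\nu)(J)\,(\mu-\nu)(J')\,y_{J\triangle J'}^2.\tag{1}$$

For a road vertex $z$, run the chain from $z$ and let $w_0,\dots,w_K$ be its first $K+1$ visits to $V$, counting time $0$. Choose $I\subseteq\{0,\dots,K\}$ uniformly. Let $\mu_z$ be the law of the symmetric difference $\triangle_{j\in I}\{w_j\}$. We can compute every $\mu_z$ in time $n^{O(K)}$ by solving linear systems.

### 6.2 Building a Plan

**Definition 6.1 (Plan).** A *plan* is a rooted tree with leaf set $V$ and a label $\Lambda_t\subseteq V$ at every node $t$. Each label contains the label of the parent, and $u\in\Lambda_u$ for every leaf $u$.

**Definition 6.2 (Screened link).** Let a link go from $u$ to $w$, and let $t$ be their lowest common ancestor. The link is *$r$-screened under $y$* if there are a vertex $z$ on it and distributions $\mu,\nu$ on $\mathcal J$ such that:

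- $\mu\ge\mu_z/2$;
- $\nu$ is supported on subsets of $\Lambda_t$;
- $dist_y(\mu,\nu)\le r$.

**Lemma 6.3.** *Given $y$ and $\rho,\gamma\in(0,1)$, we can sample a plan whose labels have size at most $D_1=D_1(h,K,\rho,\gamma)$, with the following property. For every $u\in V$, an independent random link from $u$ is $(4h+5)\rho$-screened under $y$ with probability at least $1-3\gamma$. The time is $n^{O(K)}$, up to a factor depending on $h,K,\rho,\gamma$.*

*Proof.* Subdivide every edge of $R$ into $\ell=\lceil2/\rho\rceil$ edges, and define $\mu_z$ at the new vertices by linear interpolation. The graph remains $K_h$-minor-free. Let $\mathcal B$ consist of the balls $\{z:dist_y(\mu_z,\mu_c)\le\rho\}$, one for each vertex $c$. Every edge lies in a ball. Any two vertices of a hop are within $2\rho$ in $dist_y$.

*Links have few hops.* Let $Z_0,\dots,Z_\tau$ be the link in $R$. For $z\notin V$, the distribution $\mu_z$ is the average of $\mu_{z'}$ over the next vertex $z'$. Hence $\Sigma(\mu_{Z_{\min(t,\tau)}})$, for $t\ge1$, is a martingale of Frobenius norm at most $1$.

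Put $t_1=1$. Let $t_{j+1}$ be the first time after $t_j$ at which the link leaves the ball around $Z_{t_j}$, or $\tau$ if it never does. The martingale increments between these stopping times are orthogonal, so their expected squared norms sum to at most $1$. The number $e$ of exits therefore has mean at most $\rho^{-2}$.

By convexity, the subdivided walk from $t_j$ until just before the next exit, or until the end, is a single hop. The first edge and each exit edge take at most $\ell$ hops. So the link has at most $(\ell+1)(e+1)$ hops. With probability at least $1-\gamma$, this is at most
$$N=(\ell+1)(s+1),\qquad\text{where } s=\lceil1/(\gamma\rho^2)\rceil.$$

*The plan.* Apply Theorem 5.1 with $N$ and $\gamma$, and keep the leaves in $V$ and their ancestors. For each center $c$, draw $s$ independent sets from $\mu_c$, and let $\nu_c$ be their empirical distribution. Let $\Lambda_t$ be the union of the sets drawn for the centers of $t$ and of its ancestors. At a leaf $u$, add $u$. Then $|\Lambda_t|\le1+(K+1)sD_0$.

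*Screening.* With probability at least $1-2\gamma$, some center $c$ of a common ancestor of the ends is within $2h+2$ hops of a vertex $z'$ of the subdivided link. Then $dist_y(\mu_{z'},\mu_c)\le(4h+4)\rho$.

We can choose this $c$ without looking at the samples. Since $\mathbb E\,dist_y(\mu_c,\nu_c)^2\le1/s$, we have $dist_y(\mu_c,\nu_c)\le\rho$ except with probability $\gamma$. Finally, $\mu_{z'}\ge\mu_z/2$ for a vertex $z$ of the original link. Take $\mu=\mu_{z'}$ and $\nu=\nu_c$. □

### 6.3 Rounding Along a Plan

Let $y\in\mathcal P(\mathcal I)$, where $\mathcal I$ contains all subsets of all labels of a plan. Working from the root down, draw $\alpha_t\in\{\pm1\}^{\Lambda_t}$ from $P_{\Lambda_t}$, conditioned on extending the parent's assignment. Use fresh randomness at each node. Output $x_u=\alpha_u(u)$. Each $\alpha_t$ has law $P_{\Lambda_t}$ and determines the assignments of its ancestors.

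The depth of our plan grows as the screening gets finer. The error bound must therefore not depend on the depth.

**Lemma 6.4.** *Fix a plan and $y$ as above. Let $\gamma\in(0,1)$ and $r=\gamma^4/(2^{K+3}K)$. Let $\theta$ be the expected number of links of a trip that are not $r$-screened under $y$. Then*
$$|\mathbb E\,val(x)-val(y)|\le2^{K+1}(2\theta+6K\gamma).$$

*Proof.* Each $\varphi_U$ has $2^{K+1}$ Fourier coefficients, all in $[-1,1]$. Fix $I\subseteq\{0,\dots,K\}$. For a trip $U$, put $J_i=\triangle_{j\in I,\,j\ge i}\{u_j\}$. It suffices to prove
$$\mathbb E_U\Big|\,y_{J_0}-\mathbb E_x\prod_{j\in I}x_{u_j}\Big|\le2\theta+6K\gamma.\tag{2}$$

*Step 1: one link at a time.* For a node $s$, let $\mathcal H_s$ be the span of the vectors $v_A$ with $A\subseteq\Lambda_s$. With the trip fixed, let $M^i_s\in\mathcal H_s$ be the vector of the function
$$\alpha_s\mapsto\mathbb E_x\Big[\prod_{j\in I,\ j<i}x_{u_j}\ \Big|\ \alpha_s\Big].$$
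It has norm at most $1$, and it depends on the trip only through $u_0,\dots,u_{i-1}$. If $s$ is an ancestor of $s'$, then $M^i_s$ is the orthogonal projection of $M^i_{s'}$ onto $\mathcal H_s$.

Put $G_i=\langle M^i_{u_i},v_{J_i}\rangle\in[-1,1]$. Then $G_0=y_{J_0}$ and $G_K=\mathbb E_x\prod_{j\in I}x_{u_j}$.

The variable $x_{u_{i-1}}$ is a function of $\alpha_{u_{i-1}}$. Moreover, $\langle v_{f\chi_{\{u\}}},v_J\rangle=\langle v_f,v_{J\triangle\{u\}}\rangle$, as we see by expanding both sides in the coordinates of $y$. Hence $G_{i-1}=\langle M^i_{u_{i-1}},v_{J_i}\rangle$, and
$$G_{i-1}-G_i=\langle M^i_{u_{i-1}}-M^i_{u_i},\,v_{J_i}\rangle.$$

Fix $i\geq1$, condition on $u_0,\dots,u_{i-1}$, and drop the superscript. For $j<i$ and an ancestor $s$ of $u_j$, put $\xi_{j,s}=M_{u_j}-M_s$. This vector is orthogonal to $\mathcal H_s$ and has norm at most $1$.

Let $t$ be the lowest common ancestor of $u_{i-1}$ and $u_i$. Let $t'$ be the lowest ancestor of $u_i$ that is also an ancestor of some $u_j$ with $j<i$, where a node counts as its own ancestor. Given $\alpha_{t'}$, the assignment $\alpha_{u_i}$ is independent of $x_{u_0},\dots,x_{u_{i-1}}$. So $M_{u_i}=M_{t'}$. Since $t$ is an ancestor of $t'$,
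$$G_{i-1}-G_i=\langle\xi_{i-1,t}-\xi_{j,t}+\xi_{j,t'},\,v_{J_i}\rangle,\tag{3}$$
and all three vectors are orthogonal to $\mathcal H_t$.

*Step 2: few vectors matter.* For each $j<i$, mark the leaf $u_j$ and walk up to the root. Mark a node $s$ whenever $M_s$ is more than $\gamma$ away from the vector at the last marked node. The differences between consecutive marked vectors are orthogonal, so at most $1+\gamma^{-2}$ nodes are marked.

Let $\mathcal N$ consist of the vectors $\xi_{j,s}$ with $s$ marked for $j$. Then $|\mathcal N|\le2K/\gamma^2$, and $\mathcal N$ is determined before the $i$-th link begins.

In (3), replace each node by the nearest marked node at or below it on the relevant path. Each of the three vectors moves by at most $\gamma$. Each also stays orthogonal to $\mathcal H_t$, because labels grow downwards.

*Step 3: stopping on the link.* Call $\xi\in\mathcal N$ *silenced* if the $i$-th link visits a vertex $z$ with $\xi^\top\Sigma(\mu_z)\xi\le2r$. Suppose that the link is $r$-screened, with witnesses $z,\mu,\nu$. If $\xi\perp\mathcal H_t$, then $\xi^\top\Sigma(\nu)\xi=0$, and so
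$$\xi^\top\Sigma(\mu_z)\xi\le2\,\xi^\top\big(\Sigma(\mu)-\Sigma(\nu)\big)\xi\le2r.$$
Thus the three vectors from Step 2 are silenced. On a screened link we therefore have
$$|G_{i-1}-G_i|\le3\gamma+3\sqrt Y,\qquad\text{where } Y=\sum_{\xi\in\mathcal N}\langle\xi,v_{J_i}\rangle^2\,\mathbf 1[\xi\text{ is silenced}].$$

Fix $\xi\in\mathcal N$, and stop the link at the first vertex $z$ that silences it. Let $w_0,\dots,w_K$ be the visits to $V$ from that time on. For $j\ge i$, we have $u_j=w_{j-i+1}$ if we stopped at time $0$ of the link, and $u_j=w_{j-i}$ otherwise. By the strong Markov property, the conditional law of $J_i$ is at most $2^{K+1}\mu_z$. Hence the term of $\xi$ in $Y$ has expectation at most $2^{K+1}\cdot2r$, and
$$\mathbb E\,Y\le\frac{2K}{\gamma^2}\,2^{K+2}r=\gamma^2.$$

It follows that
$$\mathbb E\,|G_{i-1}-G_i|\le6\gamma+2\Pr[\text{link }i\text{ is not $r$-screened}].$$
Summing over $i$ proves (2). □

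## 7 SCREEN-AND-ROUND

A plan is computed from $y$, but rounding needs $y$ to be defined on the labels of that plan. Including all sets of size $D_1$ would put $\varepsilon$ in the exponent. We instead enlarge the relaxation gradually, and use a strongly concave objective to keep the solution stable.

### 7.1 The Algorithm

Let $\bar y$ be the restriction of $y$ to sets of size at most $2K+2$, and let $m$ be the number of such sets. Put
$$\Psi(y)=val(y)-\frac\gamma m\|\bar y\|_2^2.$$
Then $val(y)-\gamma\le\Psi(y)\le val(y)$.

**Algorithm 1:** Screen-and-Round(road model, $val$, $\varepsilon$)

```
1  γ ← ε/(2^(K+5) K);  r ← γ⁴/(2^(K+3) K);  ρ ← r/(4h+6)
2  T ← ⌈640 m/(γ²ρ⁴)⌉;  I_0 ← all sets of at most K+1 POIs
3  for j = 0 to T do
4      y^j ← a point of P(I_j) whose Ψ is within 1/T of the maximum
5      Π_j ← a plan for y^j, ρ, γ, by Lemma 6.3
6      I_(j+1) ← I_j together with all subsets of the labels of Π_j
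7  choose j uniformly from {0, …, T−1}
8  return the rounding of y^(j+1) along Π_j
```

### 7.2 Analysis of Screen-and-Round

We now prove Theorem 3.6, first for $p=q$.

**Approximation error.** Let $\Psi_j$ be the maximum of $\Psi$ on $\mathcal P(\mathcal I_j)$. These maxima are nonincreasing and lie in $[-2,1]$. For the random index $j$, we thus have $\mathbb E[\Psi_j-\Psi_{j+1}]\le3/T$.

The midpoint of $y^j$ and the restriction of $y^{j+1}$ lies in $\mathcal P(\mathcal I_j)$. Evaluating $\Psi$ there gives
$$\Psi_j\ge\frac{\Psi_j+\Psi_{j+1}}2-\frac1T+\frac\gamma{4m}\|\bar y^j-\bar y^{j+1}\|_2^2.$$
Hence
$$\mathbb E\,\|\bar y^j-\bar y^{j+1}\|_2^2\le\frac{10m}{\gamma T}\le\frac{\gamma\rho^4}{64}.$$

So, with probability at least $1-\gamma$, no coordinate of $\bar y$ changes by more than $\rho^2/8$. In that case, (1) shows that every squared distance changes by at most $\rho^2$. A link that is $(4h+5)\rho$-screened under $y^j$ is then $r$-screened under $y^{j+1}$.

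By Lemma 6.3 and a union bound, $\mathbb E\,\theta\le4K\gamma$. Every assignment is feasible for the relaxation, so $val(y^{j+1})\ge\max_x val(x)-2\gamma$. Lemma 6.4 now gives
$$\mathbb E\,val(x)\ge\max val-2\gamma-14K\,2^{K+1}\gamma\ge\max val-\varepsilon.$$

**Complexity.** Each family used in Line 4 has at most $|\mathcal J|+T|V|2^{D_1}$ members. In the coordinates other than $y_\emptyset$, the convex body $\mathcal P(\mathcal I)$ lies in the cube $\|y\|_\infty\le1$. By diagonal dominance, it contains the cube $\|y\|_\infty\le1/|\mathcal I|$. Membership is decidable in polynomial time.

The ellipsoid method [13] therefore maximizes $\Psi$ to the required accuracy in time polynomial in $n$ and $|\mathcal I|$. Shrinking its output slightly towards the origin makes it exactly feasible. The other steps use only the rational numbers $y_A$. The total time is $c\cdot n^{O(K)}$.

**Routable networks.** Sample a road model as in Definition 3.2, with failure probability $\varepsilon/(4K)$. Call a trip *good* if each of its moves satisfies $0<p\le\beta q$. For good trips, put
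$$\varphi'_U=\varphi_U\prod_{i=1}^K\frac{p(u_{i-1},u_i)}{\beta\,q(u_{i-1},u_i)},$$
and put $\varphi'_U=0$ otherwise. This defines a trip objective $val'$ for $q$.

For all $x$, the difference $|val(x)-\beta^Kval'(x)|$ is at most the probability under $p$ that a trip is not good. That probability has mean at most $\varepsilon/4$. Solving $val'$ with error $\varepsilon/(2\beta^K)$ proves Theorem 3.6. □

### 7.3 Meeting the Budget

We now prove Theorem 3.5. Two issues remain. The optimum may be a tiny fraction of the population, and the budget is a hard constraint.

POIs that cost more than $L$ are never selected, and the case $\mathrm{OPT}=0$ is trivial. Using any $\frac14$-approximation, such as that of [22], we scale $spec$ so that $1\le\mathrm{OPT}\le4$. Put $\eta=\varepsilon/8$.

**Lemma 7.1.** *There is $M=M(K,\eta)\ge1$ such that in time $Mn^{O(1)}$ we can list at most $M$ pairs $(S_0,P)$ of disjoint POI sets with the following properties, where $L_0=L-cost(S_0)\ge0$.*

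1. *Every pair has $F(P)\le M$, $cost(P)\le ML_0$, and $F(\{v\})<\eta$ for all $v\in P$.*
2. *For some pair, there is $S^*\subseteq P$ with $cost(S^*)\le L_0$ and $F(S_0\cup S^*)\ge(1-4\eta)\mathrm{OPT}$.*

The proof is in Appendix A.2. We process every pair and return the best feasible set found. If $P$ is empty, the candidate is $S_0$. Otherwise, put $\lambda=(M+1)/\eta^2$. For each multiple $b$ of $1/\lceil\lambda/\eta\rceil$ in $[0,1]$, consider
$$\Gamma(S)=F(S_0\cup S)-F(S_0)-\lambda\Big(\frac{cost(S)}{L_0}-b\Big)^2,\qquad S\subseteq P.$$

**$\Gamma$ is a scaled trip objective.** Encode $S$ as $\{v\in P:x_v=1\}$. Let $s(u,k)$ be the expected number of spectators whose first check-in in $S_0\cup P$ is at $u\in P$, with $k$ moves left. These numbers sum to at most $F(P)\le M$. By the Markov property,
$$F(S_0\cup S)-F(S_0)=\sum_{u,k}s(u,k)\Pr\big[\{u_0,\dots,u_k\}\text{ meets }S\text{ and avoids }S_0\mid u_0=u\big].$$
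This is $M$ times a trip objective for $p$, with some start distribution $\sigma_1$.

Next, let $\pi(u)=cost(u)/cost(P)$ for $u\in P$, and let
$$g(u)=\frac{cost(P)}{L_0}\mathbf 1[u\in S]-b.$$
Then $|g|\le M$. The penalty equals $\lambda\,\mathbb E[g(u_0)g(u_1)]$, where $u_0,\dots,u_K$ are drawn independently from $\pi$.

Put $\sigma=\frac12(\sigma_1+\pi)$ and $p'(u,w)=\frac12(p(u,w)+\pi(w))$. The law of a trip under $(\sigma,p')$ is at least $2^{-K-1}$ times each of the two laws above. Hence $\Gamma$ is $2^{K+1}(M+\lambda M^2)$ times a trip objective for $p'$.

The networks $p'$ again form a routable class. To see this, add one non-POI vertex to the road model. Every POI enters it with probability $\frac12$, and it is left according to $\pi$. This raises $h$ by at most one.

**Solving.** By Theorem 3.6 and Markov's inequality, we find $S$ with $\Gamma(S)\ge\max\Gamma-\eta$ with probability at least $\frac12$. For the right pair and the right $b$, the penalty of $S^*$ is at most $\eta$. Then
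$$F(S_0\cup S)\ge F(S_0\cup S^*)-2\eta\ge(1-6\eta)\mathrm{OPT}.$$
Also $\Gamma(S)\ge-1$, so the penalty of $S$ is at most $M+1$. Therefore $cost(S)\le(1+\eta)L_0$.

**Trimming.** Order $S$ arbitrarily. Let $\omega(v)<\eta$ be the marginal influence of $v$ given $S_0$ and its predecessors. By submodularity, $F(S_0\cup S')\ge F(S_0)+\omega(S')$ for every $S'\subseteq S$, with equality for $S'=S$.

Sort $S$ by decreasing $\omega(v)/cost(v)$, and let $S'$ be the longest prefix of cost at most $L_0$. The set $S_0\cup S'$ is always feasible. In the successful case above, $\omega(S')\ge\omega(S)/(1+\eta)-\eta$, so
$$F(S_0\cup S')\ge\frac{F(S_0\cup S)}{1+\eta}-\eta\ge(1-8\eta)\,\mathrm{OPT}.$$
This proves Theorem 3.5. □

## 8 CONCLUSIONS

For a fixed number of check-ins, GIM can be approximated arbitrarily well when moves follow memoryless routing on minor-free roads, or a gravity law with polynomial decay in Euclidean or minor-free road distance. The same holds, with additive error and no budget, for every bounded trip objective. On planar roads, one step of memory already restores APX-hardness. Thus first-order movement statistics, which were adopted because trajectories are hard to obtain, also define an easier optimization problem.

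We leave open whether the running time can be made polynomial when $K$ is part of the input, and how well routable networks fit measured data.

## A APPENDIX

### A.1 Proof of Proposition 3.3, Part 2

The destination law is Huff's gravity model [16]. We route it through a random hierarchical partition of the kind used by Bartal [3]. Assume $|V|\ge2$.

**A random binary hierarchy.** There is a constant $\zeta\geq1$ with the following property. For every $\Delta>0$, we can sample in polynomial time a partition of $V$ into sets of diameter at most $\Delta$ that separates any $u,w$ with probability at most $\zeta\,d(u,w)/\Delta$. In the plane, a randomly shifted grid does this. For $K_h$-minor-free graphs it is a theorem of [17], and [1] gives $\zeta=O(h)$.

Sample such a partition at each dyadic scale, from the diameter of $V$ down to below the smallest distance, and refine from the top down. Split the resulting hierarchy further into a binary tree of clusters with singleton leaves. Let $\Delta(u,w)\ge d(u,w)$ be the diameter of the smallest cluster containing distinct $u$ and $w$.

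The probability that $u,w$ are separated at some scale of at least $2\zeta d(u,w)/\gamma$ is at most $\gamma$, by a geometric sum. So, with probability at least $1-\gamma$,
$$\Delta(u,w)\le4\zeta\,d(u,w)/\gamma.\tag{4}$$

**The road model.** For a non-root cluster $C$, let $C'$ be its sibling and $C^+$ its parent. Put
$$a(C)=m(C')\,f(\operatorname{diam}C^+),\qquad W(C)=\sum_{A\supseteq C,\ A\ne V}a(A),$$
where the sum is over clusters and $m(C')$ is the total mass of $C'$.

Create road vertices $C^\uparrow$ and $C^\downarrow$. For a leaf $\{u\}$, identify both with the POI $u$. From $C^\uparrow$, go to $(C')^\downarrow$ with probability $a(C)/W(C)$, and otherwise to $(C^+)^\uparrow$. From a non-leaf $C^\downarrow$, descend to a child with probability proportional to its mass. Finally, let the walker stay put with probability $\frac12$ at each POI.

The probabilities telescope. We get $q(u,u)=\frac12$ and, for $w\ne u$,
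$$q(u,w)=\frac{m(w)f(\Delta(u,w))}{2\,W(\{u\})},\qquad W(\{u\})=\sum_{v\ne u}m(v)f(\Delta(u,v))\le\sum_{v\ne u}m(v)f(d(u,v)).$$
Put $\beta=2B^{1+\lceil\log_2(4\zeta/\gamma)\rceil}$. Then $p(u,u)\le\beta q(u,u)$ always, and $p(u,w)\le\beta q(u,w)$ whenever (4) holds.

For each inner cluster, form a bag from its own copies and those of its two children. These bags give a tree decomposition of width at most $5$. Hence the road graph is $K_7$-minor-free. □

### A.2 Proof of Lemma 7.1

We combine a random exchange, in the spirit of [21], with pipage rounding [2, 23]. Put $t(v)=F(\{v\})$ and $\kappa=\eta/(K+1)$, and write $t(Z)=\sum_{v\in Z}t(v)$.

**The exchange inequality.** Let $X$ contain each $v$ independently with probability $z_v\le\kappa$. For every $S$,
$$\mathbb E\,F(S\cup X)\ge(1-\eta)\Big(F(S)+\sum_vz_vt(v)\Big).\tag{5}$$
To see this, fix a spectator's path, and let $s\le\eta$ be the sum of $z_v$ over its distinct POIs. If $S$ meets the path, use $1\ge(1-\eta)(1+s)$. Otherwise, $X$ meets it with probability at least $1-e^{-s}\ge(1-\eta)s$.

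By submodularity, the left side of (5) is convex along any line that raises one coordinate of $z$ and lowers another. Within a group of coordinates, we can thus preserve a positively weighted sum and reach a point with at most one fractional coordinate, without lowering the expectation.

**Heavy POIs.** Call an affordable POI *heavy* if $t(v)\ge\eta$, and *light* otherwise. Group the heavy POIs by $\lfloor\log_{1+\eta}t(v)\rfloor$. Since $t(v)\le4$, the number of groups depends only on $\eta$. Keep the $k_0=\lceil4(K+1)/(\eta\kappa)\rceil$ cheapest members of each group, or all of them if there are fewer.

Let $O$ be optimal. A spectator meets at most $K+1$ POIs, so $t(O)\le4(K+1)$. Hence $O$ has at most $4(K+1)/\eta$ heavy members. Let $Z$ be the set of those that we did not keep.

If a group has $j\geq1$ members in $Z$, give each of its $k_0$ kept members the weight $z_v=j/k_0\le\kappa$. Then $\sum_vz_vt(v)\ge t(Z)/(1+\eta)$. Also, $F(O\setminus Z)+t(Z)\ge\mathrm{OPT}$.

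Apply (5) with $S=O\setminus Z$, and round each group while preserving its integer sum. The rounding is then integral, and it replaces $Z$ by kept POIs of no larger cost. We obtain a feasible set $O_1$, all of whose heavy members are kept, with
$$F(O_1)\ge\frac{1-\eta}{1+\eta}\,\mathrm{OPT}\ge(1-2\eta)\,\mathrm{OPT}.$$

**Light POIs.** Enumerate all feasible sets $S_0$ of kept heavy POIs. Their number depends only on $K$ and $\eta$. For each, sort the light POIs of cost at most $L_0$ by decreasing $t(v)/cost(v)$. Let $P$ be the shortest prefix of cost at least $L_0/\kappa$, or the whole list if there is no such prefix.

Then $cost(P)\le(1+1/\kappa)L_0$. So $P$ splits into at most $3+2/\kappa$ feasible sets, and $F(P)\le4(3+2/\kappa)$. This gives Property 1.

Let $S_0$ be the heavy part of $O_1$, and let $Z'=O_1\setminus(S_0\cup P)$. If $Z'$ is empty, take $S^*=O_1\setminus S_0$. Otherwise, $cost(P)\ge L_0/\kappa$, and we put $z_v=cost(Z')/cost(P)\le\kappa$ for $v\in P$. By the sorting, $\sum_vz_vt(v)\ge t(Z')$.

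Apply (5) with $S=O_1\setminus Z'$, round while preserving the cost, and drop the one fractional POI, if any. Dropping it loses less than $\eta$. We obtain $S^*\subseteq P$ with $cost(S^*)\le L_0$ and
$$F(S_0\cup S^*)\ge(1-\eta)F(O_1)-\eta\ge(1-4\eta)\,\mathrm{OPT}.$$
This gives Property 2. □
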